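\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[shortlabels]{enumitem}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\scal}[2]{\left\langle{#1},{#2}\right\rangle}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\newcommand{\re}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cCRM}{\ensuremath{\mathrm{cCRM}}}
\newcommand{\SPM}{\ensuremath{\mathrm{SPM}}}
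\allowdisplaybreaks

\begin{document}
\title{\textbf{Boundary smoothness and the projection complexity of two-set convex feasibility}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Bello-Cruz showed that second-order contact between two convex sets and their tangent hyperplanes makes a circumcenter method locally Q-quadratic. We study what such contact is worth globally. Suppose that the supporting halfspaces of $X$ stay within $\rho(t)$ of $X$ at distance $t$ from the point of contact, and that a second closed convex set $Y$, which need not be smooth, satisfies $\dist(y,X\cap Y)\le W(\dist(y,X))$ for $y\in Y$. Here $\rho$ grows between linearly and quadratically, and $W$ at most linearly. Put $q=W/\rho^{-1}$. We give a method that knows neither function and reduces the residual from $\Delta$ to $\eps$ with
\[
 O\Bigl(\int_\eps^\Delta\bigl(1+q(\eta)\bigr)\,\frac{d\eta}{\eta}\Bigr)
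\]
projections, plus a logarithmic term for one initial guess. If $q$ is nonincreasing, and $q$ and $\Delta/\eps$ exceed an absolute constant, this is optimal up to a constant factor among all randomized algorithms in high dimension. In particular, a convex body with $\mathcal C^{1,\alpha}$ boundary and any closed convex set that meets it admit residual $O(k^{-1-\alpha})$ after $k$ projections, without a constraint qualification, and no dimension-free bound has a better exponent. The method pulls the two sets apart before accelerating. If $X\cap Y$ is bounded, $Y$ meets the interior of $X$, and $\partial X$ is $\mathcal C^2$ near the limit, it terminates or converges Q-quadratically.

\medskip\noindent
\textbf{Keywords:} Convex feasibility $\cdot$ circumcentered-reflection method $\cdot$ oracle complexity $\cdot$ boundary curvature $\cdot$ error bounds.

\medskip\noindent\textbf{MSC:} 65K05 $\cdot$ 90C25 $\cdot$ 90C60.
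\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X,Y\subset\re^n$ be closed and convex with $S\coloneqq X\cap Y\ne\emptyset$. We seek a point of $S$ using only the projections $P_X$ and $P_Y$. Circumcenters of reflections were proposed in~\cite{BBS18,BBS21} to speed up the classical methods for this problem. The centralized version, \cCRM, is superlinear when $S$ has interior and both boundaries are $\mathcal C^1$~\cite{BBIS24}. Our starting point is the following refinement.

\begin{theorem}[{\cite[Theorem~3.3]{BC26}}]\label{thm:source}
Let $\aff(X)=\aff(Y)$ and $\ri(X)\cap\ri(Y)\neq\emptyset$. If both relative boundaries are $\mathcal C^2$ near the limit of a \cCRM\ sequence $(z^k)$, then
\[
 \limsup_{k\to\infty}\frac{\dist(z^{k+1},S)}{\dist(z^k,S)^2}\le\frac{2\max(\kappa_X,\kappa_Y)}{\omega},
\]
where $\kappa_X,\kappa_Y$ are the curvatures and $\omega$ is the error-bound modulus at the limit.
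\end{theorem}

This theorem describes the final iterations. It does not count the projections needed to reach them, and it does not cover sets that merely touch, or a limit at a nonsmooth point of a spectrahedron. Its proof, however, combines two estimates that make sense in all these cases: a bound on the distance from a tangent hyperplane to the set, and an error bound. We ask how many projections are necessary and sufficient when these two estimates are all that is known.

We work within $L\coloneqq\aff(X\cup Y)$, identified with $\re^n$, so that interiors and normals are relative to $L$. Fix $\Delta>0$ and a starting point $z^0\in Y$ with $\dist(z^0,X)\le\Delta$. The hypotheses are:
\begin{enumerate}[label=\upshape(H\arabic*),leftmargin=3.5em]
\item\label{H1} $\dist(w,X)\le\rho(\norm{w-p})$ whenever $\nu$ is a unit outer normal to $X$ at $p$ and $\scal{\nu}{w-p}\le0$;
\item\label{H2} $\dist(y,S)\le W(\dist(y,X))$ whenever $y\in Y$ and $0<\dist(y,X)\le\Delta$.
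\end{enumerate}
The functions $\rho$ and $W$ obey the growth conditions of Definition~\ref{def:profiles}. Every convex set satisfies~\ref{H1} with $\rho(t)=t$, and~\ref{H2} holds with a constant $W$ whenever $S$ is bounded. The relevant quantity is
\[
 q(\eta)\coloneqq\frac{W(\eta)}{\rho^{-1}(\eta)}.
\]
It compares the distance that may remain at residual $\eta$ with the distance over which $X$ looks like a halfspace to accuracy $\eta$.

Theorem~\ref{thm:upper} shows that one method, given neither $\rho$ nor $W$, reaches residual $\eps$ after $O(\int_\eps^\Delta(1+q)\,d\eta/\eta)$ projections, up to an additive logarithm for its initial guess. Theorem~\ref{thm:lower} and Corollary~\ref{cor:main} give a matching dimension-free lower bound when $q$ is nonincreasing and both $q$ and $\Delta/\eps$ exceed an absolute constant. The lower bound holds for randomized algorithms, even if both sets satisfy~\ref{H1}. For $W\equiv R$, the two bounds say that the best worst-case residual after $k$ projections is of order $\rho(R/k)$. For curvature at most $\kappa\le2/\Delta$ and $W(\eta)=\eta/\omega$, they lead to the complexity $\Theta(\sqrt{\kappa\Delta}/\omega)$ of finding an exactly feasible point, once this quantity is large (Corollary~\ref{cor:table}). Theorem~\ref{thm:quad} shows that the method retains a local quadratic rate with only one smooth boundary.

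The closest global results are as follows. Accelerated alternating projections, that is, FISTA~\cite{BT09} applied to $\frac12\dist(\cdot,X)^2$ on $Y$, give residual $O(1/k)$ for arbitrary sets. Liu and Grimmer~\cite{LG23} use gauges to obtain $O(1/k^2)$ for smooth sets and an accelerated linear rate for smooth strongly convex sets; they need this structure, and an interior point, for every set. Luner and Grimmer~\cite{LuG24} find a minimax optimal method for a separation oracle. If $X$ is described by a function with $\alpha$-H\"older gradient, universal methods~\cite{N15,DLL24} give $O(k^{-(1+3\alpha)/2})$, the optimal order for gradient oracles. Our exponent $1+\alpha$ exceeds both $1$ and $(1+3\alpha)/2$ for every $0<\alpha<1$. This is possible because a projection carries more information than a gradient. Woodworth and Srebro~\cite{WS16} determine the proximal-oracle complexity of Lipschitz and of smooth finite sums, the functional analogues of four entries of Table~\ref{tab:rates}. The fast local methods of~\cite{P15,CD22} for nonsmooth problems gather many cuts, and their guarantees depend on the dimension.

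The main device is to translate $X$ away from $Y$ along a normal, and to run accelerated alternating projections on the resulting, possibly inconsistent, pair. Shifts of this kind go back to Powell~\cite{Po69} and can be viewed as smoothing in the sense of Nesterov~\cite{N05}; see also~\cite{XD26} for structured H\"older-smooth objectives. The new point is that, if the run is stopped early, the normal of $X$ has hardly turned. Progress on the shifted problem is then progress on the original one. We also use restarts as in~\cite{NN85}, general error-bound functions as in~\cite{LL24}, and randomly embedded chains as in~\cite{WS16}.

Section~\ref{sec:prelim} contains definitions and two lemmas. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:disc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

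The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

\begin{definition}[Profiles]\label{def:profiles}
Throughout, $\rho,W:(0,\infty)\to(0,\infty)$ satisfy:
\begin{enumerate}[(i),nosep]
\item $\rho(t)\le t$, $\rho(t)/t$ is nondecreasing, and $\rho(t)/t^2$ is nonincreasing;
\item $W(\eta)$ is nondecreasing and $W(\eta)/\eta$ is nonincreasing.
\end{enumerate}
We put $\rho(0)=0$ and $\tau\coloneqq\rho^{-1}$, so that $q=W/\tau$.
\end{definition}

Both functions are continuous, and $\rho$ is an increasing bijection. For $\lambda\ge1$,
\begin{equation}\label{eq:scale}
 \lambda\le\frac{\rho(\lambda t)}{\rho(t)}\le\lambda^2,\qquad
 \sqrt\lambda\le\frac{\tau(\lambda\eta)}{\tau(\eta)}\le\lambda,\qquad
 \frac1\lambda\le\frac{q(\lambda\eta)}{q(\eta)}\le\lambda .
\end{equation}

\begin{example}[Contact estimates]\label{ex:contact}
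Suppose that for every unit normal $\nu$ at $p$, the ball with center $p-\nu/\kappa$ and radius $1/\kappa$ lies in $X$. A point $w$ as in~\ref{H1} is within $(\kappa^{-2}+\norm{w-p}^2)^{1/2}$ of that center. Hence~\ref{H1} holds with $\rho(t)=\min\{t,\kappa t^2/2\}$. By Blaschke's rolling theorem~\cite{BS89}, this covers compact convex bodies in dimension $n\ge2$ with $\mathcal C^2$ boundary and principal curvatures at most $\kappa$. A compact convex body with $\mathcal C^{1,\alpha}$ boundary satisfies~\ref{H1} with $\rho(t)=\min\{t,\Lambda t^{1+\alpha}\}$ for some $\Lambda$, by the first-order expansion of its gauge.
\end{example}

\begin{definition}[Projection complexity]
An algorithm receives $n$ and $z^0$, may use randomness, and learns about the sets only by evaluating $P_X$ or $P_Y$ at points of its choice. Given $\rho$, $W$ and $\Delta$, let $\cN(\eps)$ be the least $N$ with the following property. Some algorithm, in every dimension and on every instance satisfying~\ref{H1}--\ref{H2}, makes at most $N$ projections and with probability at least $1/2$ outputs a point within $\eps$ of both sets.
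\end{definition}

The first lemma turns~\ref{H1} into a bound on the variation of the normal.

\begin{lemma}[Variation of normals]\label{lem:normal}
Assume~\ref{H1}, and let $\nu_1,\nu_2$ be unit normals to $X$ at $p_1,p_2$. For every $t>0$,
\[
 \tfrac t2\norm{\nu_2-\nu_1}\le\rho(t)+\scal{\nu_2}{p_2-p_1}.
\]
\end{lemma}

\begin{proof}
The right side is positive, so assume $\nu_1\ne\nu_2$. The vector $e=(\nu_2-\nu_1)/\norm{\nu_2-\nu_1}$ satisfies $\scal{\nu_2}{e}=-\scal{\nu_1}{e}=\frac12\norm{\nu_2-\nu_1}$. For $w=p_1+te$ we obtain $\scal{\nu_2}{w-p_2}\le\dist(w,X)\le\rho(t)$.
\end{proof}

The second is the estimate of Beck and Teboulle~\cite{BT09}. We need it for an arbitrary comparison point.

\begin{lemma}[Accelerated alternating projections]\label{lem:fista}
Let $Z\neq\emptyset$ be closed and convex, $\Phi=\frac12\dist(\cdot,Z)^2$, $T=P_YP_Z$, and $z\in Y$. Put $\beta_0=0$, $\beta_{i+1}=\frac12\bigl(1+(1+4\beta_i^2)^{1/2}\bigr)$, $y_0=v_0=z$, and
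\begin{equation}\label{eq:fista}
 w_i=y_i+\frac{v_i-y_i}{\beta_{i+1}},\qquad y_{i+1}=T(w_i),\qquad v_{i+1}=y_i+\beta_{i+1}(y_{i+1}-y_i).
\end{equation}
For all $i\ge1$ and $s\in Y$, we have $\beta_i\ge(i+1)/2$ and
\begin{equation}\label{eq:energy}
 \beta_i^2\bigl(\Phi(y_i)-\Phi(s)\bigr)+\tfrac12\norm{v_i-s}^2\le\tfrac12\norm{z-s}^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\beta_1=1$ and $\beta_{i+1}\ge\beta_i+\frac12$. The map $T$ is the projected gradient step for the convex function $\Phi$, whose gradient is $1$-Lipschitz. Therefore $\Phi(T(w))\le\Phi(x)+\frac12\norm{w-x}^2-\frac12\norm{T(w)-x}^2$ for all $w$ and all $x\in Y$~\cite[Lemma~2.3]{BT09}. Take $w=w_i$ and $x=y_i+(s-y_i)/\beta_{i+1}$, bound $\Phi(x)$ by convexity, and multiply by $\beta_{i+1}^2$. Since $\beta_{i+1}^2-\beta_{i+1}=\beta_i^2$, the left side of~\eqref{eq:energy} is nonincreasing in $i\ge0$.
\end{proof}

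\section{Global and Q-quadratic convergence}\label{sec:upper}

For a current point $z\in Y\setminus X$, write
\[
 p=P_X(z),\qquad \eta=\norm{z-p},\qquad \nu=(z-p)/\eta,\qquad \ell(x)=\scal{\nu}{x-p}.
\]
For a shift $r>0$, consider the translate $Z=X-r\nu$ and put
\[
 T_r(x)\coloneqq P_YP_Z(x)=P_Y\bigl(P_X(x+r\nu)-r\nu\bigr),\qquad G_r(x)\coloneqq\dist(x+r\nu,X)-r .
\]
The function $G_r$ is convex, with $G_r\ge\ell$, $G_r(z)=\eta$, and $G_r\le0$ on $X$. Define a candidate $b_r\in Y$ as follows.
\begin{enumerate}[(a)]
\item If $y=T_r(z)$ satisfies $\ell(y)\le\frac34\eta$, let $b_r=z+\min\{1,\eta/(\eta-\ell(y))\}\,(y-z)$.
\item Otherwise run~\eqref{eq:fista} with $T=T_r$, and let $b_r$ be the first $y_i$ with $G_r(y_i)\le\frac34\eta$.
\end{enumerate}
When $\ell(y)\le0$, the point in~(a) is the point of $[z,y]$ equidistant from $z$ and its reflection $2p-z$. If moreover $Y$ is affine, it is the circumcentered-reflection step of~\cite{BBS21}.

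The \emph{shifted projection method} (\SPM) starts from $z^0$ and any $r=r_0>0$. It stops if $z^k\in X$. Otherwise it takes $z=z^k$ and proceeds as follows.
\begin{enumerate}[1.,nosep]
\item While $\ell(T_r(z))>\frac34\eta$, double $r$.
\item While $\dist(b_r,X)>\frac{15}{16}\eta$, halve $r$.
\item Set $z^{k+1}=b_r$, and keep $r$ for the next iteration.
\end{enumerate}

\medskip
The analysis uses the threshold
\[
 r^*(\eta)\coloneqq\frac{\tau(\eta)^2}{256\,\eta}.
\]
Since $y=T_r(z)$ equals $P_Y(z-(r+\eta)\nu)$, it satisfies
\begin{equation}\label{eq:VI}
 (r+\eta)\scal{\nu}{y-s}\le\scal{y-z}{s-y}\qquad\forall\,s\in Y .
\end{equation}
In particular, taking $s=z$,
\begin{equation}\label{eq:drop}
 \norm{y-z}^2\le(r+\eta)\,g,\qquad g\coloneqq\scal{\nu}{z-y}=\eta-\ell(y).
\end{equation}

\begin{lemma}[One iteration]\label{lem:step}
Assume~\ref{H1}, and let $R=\dist(z,S)$.
\begin{enumerate}[\upshape(i),nosep]
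\item In case~\textup{(b)} we have $r\eta<R^2/3$, the run stops after at most $2R/\sqrt{r\eta}$ steps, and $\norm{b_r-z}\le4R$.
\item In both cases, $r\le r^*(\eta)$ implies $\dist(b_r,X)\le\frac{15}{16}\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $G=G_r$, $b=b_r$ and $\tau=\tau(\eta)$. In Lemma~\ref{lem:fista} we have $\Phi=\frac12(r+G)^2$.

(i) Let $s=P_S(z)$. Since $\ell(s)\le0$ and $\scal{y-z}{s-y}\le R^2/4$, inequality~\eqref{eq:VI} gives $(r+\eta)\ell(y)\le R^2/4$. As $\ell(y)>\frac34\eta$, we get $r\eta<R^2/3$.

If $i\ge1$ and $G(y_i)>\frac34\eta$, then $\Phi(y_i)-\Phi(s)\ge\frac34r\eta$, and~\eqref{eq:energy} gives $(i+1)^2\le8R^2/(3r\eta)$. So the run stops at an index $j\le2R/\sqrt{r\eta}$. Here $j\ge2$, because $G(y_1)\ge\ell(y_1)>\frac34\eta$.

Let $s'$ be the point of $Y\cap\{G\le\frac34\eta\}$ nearest to $z$, and let $D=\norm{z-s'}\in(0,R]$. For $i<j$ we have $\Phi(y_i)\ge\Phi(s')$, so~\eqref{eq:energy} gives $\norm{v_i-s'}\le D$. The points $y_i$ and $w_i$ are convex combinations of $v_0,\dots,v_i$, so they lie in the same ball. Since $T_r$ is nonexpansive,
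\begin{equation}\label{eq:4D}
 \norm{b-z}\le\norm{T_r(w_{j-1})-T_r(z)}+\norm{y_1-z}\le4D .
\end{equation}

(ii) \emph{Case} (b). Let $x\in Y$ with $\norm{x-z}\le4D$. The definition of $D$ and the convexity of $G$ give
\[
 \tfrac34\eta\le G\bigl(z+\tfrac14(x-z)\bigr)\le\tfrac34\eta+\tfrac14G(x).
\]
By~\eqref{eq:4D}, $G$ is therefore nonnegative at $b$ and at the midpoint $m=(z+b)/2$. Hence $b+r\nu$ and $m+r\nu$ lie outside $X$. Let $p',p''$ be their projections onto $X$, and $\nu',\nu''$ the corresponding unit normals. Then
\begin{gather*}
 p=z+r\nu-(r+\eta)\nu,\qquad p'=b+r\nu-(r+G(b))\nu',\\
 p''=m+r\nu-(r+G(m))\nu'' .
\end{gather*}
Consequently $\scal{\nu''}{2p''-p-p'}\le\eta+G(b)-2G(m)\le2\eta$. Apply Lemma~\ref{lem:normal} with $t=\tau$ to the pairs $(p,p'')$ and $(p',p'')$, and add. This yields
\begin{equation}\label{eq:turn}
 \norm{\nu'-\nu}\le8\eta/\tau .
\end{equation}
The vector $b-p'=(r+G(b))\nu'-r\nu$ has component $G(b)+\frac r2\norm{\nu'-\nu}^2$ along $\nu'$. Its orthogonal component has norm at most $r\norm{\nu'-\nu}\le\tau/32$. By~\ref{H1} and~\eqref{eq:scale},
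\[
 \dist(b,X)\le\tfrac34\eta+\tfrac18\eta+\rho(\tau/32)\le\tfrac{29}{32}\eta .
\]

\emph{Case} (a). Write $b-p=h\nu+u$ with $u\perp\nu$. Then $h=\max\{\ell(y),0\}\le\frac34\eta$, and~\eqref{eq:drop} gives
\[
 \norm u^2\le\min\{1,\eta/g\}^2\bigl(rg+g(\eta-g)\bigr)\le r\eta+h(\eta-h).
\]
Split $u=u_1+u_2$ into multiples of $u$ with $\norm{u_1}\le\sqrt{r\eta}\le\tau/16$ and $\norm{u_2}^2\le h(\eta-h)$. Then
\[
 \dist(b,X)\le\dist(p+u_1,X)+\norm{h\nu+u_2}\le\rho(\tau/16)+\sqrt{h\eta}
 \le\bigl(\tfrac1{16}+\tfrac{\sqrt3}2\bigr)\eta<\tfrac{15}{16}\eta. \qedhere
\]
\end{proof}

Since~\ref{H1} always holds with $\rho(t)=t$, both loops of \SPM\ terminate for every intersecting pair. We write $\eta_k=\dist(z^k,X)$, so that $\eta_{k+1}\le\frac{15}{16}\eta_k$.

\begin{theorem}[Global complexity]\label{thm:upper}
Assume~\ref{H1}--\ref{H2}, and let $0<\eps\le\Delta/2$. Then \SPM\ finds $z^k\in Y$ with $\dist(z^k,X)\le\eps$ after at most
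\[
 C\int_\eps^\Delta\bigl(1+q(\eta)\bigr)\frac{d\eta}{\eta}+C\,\Bigl|\log\frac{r_0}{r^*(\Delta)}\Bigr|
\]
projections, where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Let $J$ be the first index with $\eta_J\le\eps$; we may assume $J\ge1$. For $k<J$ put $q_k=q(\eta_k)$ and $r_k^*=r^*(\eta_k)$. By~\eqref{eq:scale}, $r_k^*$ is nonincreasing in $k$, and
\[
 r^*(\Delta)\,\eps/\Delta\le r_k^*\le r^*(\Delta).
\]
By Lemma~\ref{lem:step}(ii), iteration $k$ halves $r$ only if $r>r_k^*$. So, from the first halving onward, $r\ge r_k^*/2$ throughout iteration $k$.

We first count doublings. Those that start from $r<r_k^*/2$ precede the first halving, so there are at most $|\log_2(r_0/r^*(\Delta))|$ of them in total. By Lemma~\ref{lem:step}(i) and~\ref{H2}, the other doublings of iteration $k$ start from values between $r_k^*/2$ and $W(\eta_k)^2/(3\eta_k)$. The ratio of these two numbers is $512q_k^2/3$, so there are at most $C(1+q_k)$ such doublings.

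If any halving occurs, the final value of $r$ is at least $r^*(\Delta)\eps/(2\Delta)$. Hence the number of halvings exceeds the number of doublings by at most $|\log_2(r_0/r^*(\Delta))|+\log_2(2\Delta/\eps)$.

Each value of $r$ that is tried costs at most two projections, apart from runs of type~(b). In iteration $k$, such runs occur only after a halving, and they use distinct terms $r\ge r_k^*/2$ of a geometric sequence with ratio $2$. Each step of a run costs three projections, including the stopping test. By Lemma~\ref{lem:step}(i), these runs together cost at most $CW(\eta_k)/\sqrt{r_k^*\eta_k}\le Cq_k$.

It remains to bound $\sum_{k<J}(1+q_k)$ by a multiple of the integral. By~\eqref{eq:scale}, $q$ varies by at most a factor $2$ on any interval $[\xi,2\xi]$. The intervals $(\frac{15}{16}\eta_k,\eta_k]$ with $k<J-1$ are disjoint subsets of $[\eps,\Delta]$, which handles these terms. For the last term, use an interval $[\xi,2\xi]\subset[\eps,\Delta]$ containing $\eta_{J-1}$.
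\end{proof}

Under a Slater condition, the accelerated runs eventually cease and the circumcenter step takes over. The next result needs only local smoothness. It applies in particular under the hypotheses on the sets in Theorem~\ref{thm:source}, if $S$ is bounded and the boundaries are $\mathcal C^2$.

\begin{theorem}[Q-quadratic convergence]\label{thm:quad}
Let $S$ be bounded and $Y\cap\inte(X)\ne\emptyset$. Then \SPM\ stops at a point of $S$, or it converges to some $\bar z\in S$. In the second case, if $\partial X$ is $\mathcal C^2$ near $\bar z$, then $\norm{z^{k+1}-\bar z}=O(\norm{z^k-\bar z}^2)$, and all late iterations use two projections each.
\end{theorem}

\begin{proof}
Assume that the sequence is infinite. Choose $y^\circ\in Y$ such that the closed ball of some radius $\sigma>0$ about $y^\circ$ lies in $X$. The set $\{x\in Y:\dist(x,X)\le\eta_0\}$ has the same recession cone as $S$, so $\norm{z^k-y^\circ}\le M$ for some $M$. At any iterate $z$, the point $(\sigma z+\eta y^\circ)/(\sigma+\eta)$ lies in $S$. Hence $\dist(z,S)\le M\eta/\sigma$. By Lemma~\ref{lem:step}(i),
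\begin{equation}\label{eq:doubling}
 r\text{ is doubled only if }r<M^2\eta/\sigma^2 .
\end{equation}
So $r$ stays bounded, and we enlarge $M$ until $r+\eta\le M$ throughout.

The point $y=T_r(z)$ satisfies $\norm{y-z}\le r+\eta$, and it minimizes $\ell$ over the points $x\in Y$ with $\norm{x-z}\le\norm{y-z}$. Compare it with $x=z+\norm{y-z}(y^\circ-z)/M$. Since $\ell(y^\circ)\le-\sigma$, we get
\begin{equation}\label{eq:slope}
 g\ge\sigma\norm{y-z}/M .
\end{equation}
Thus $\norm{b_r-z}\le M\eta/\sigma$ in case~(a). In case~(b), Lemma~\ref{lem:step}(i) gives $\norm{b_r-z}\le4M\eta/\sigma$. Summing the steps shows that $z^k\to\bar z\in S$, with
\begin{equation}\label{eq:equiv}
 \eta_k\le\norm{z^k-\bar z}\le64M\eta_k/\sigma .
\end{equation}

Let $\partial X$ be $\mathcal C^2$ near $\bar z$. Then $\dist(p+u,X)=O(\norm u^2)$ for small $u\perp\nu$, uniformly for $p$ near $\bar z$~\cite[Lemma~2.3]{BC26}. The first candidate of an iteration is always of type~(a), so for large $k$ it satisfies
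\begin{equation}\label{eq:local}
 \dist(b_r,X)\le\max\{\ell(y),0\}+O(\eta^2)
\end{equation}
and is accepted. Hence halvings cease. By~\eqref{eq:doubling}, doublings then cease too, and $r$ is eventually constant. If $\ell(y)>0$, then $g<\eta$, and~\eqref{eq:VI} with $s=y^\circ$ and~\eqref{eq:slope} give $r\sigma\le M\norm{y-z}\le M^2\eta/\sigma$. This is false for large $k$. So~\eqref{eq:local} gives $\eta_{k+1}=O(\eta_k^2)$, and~\eqref{eq:equiv} finishes the proof.
\end{proof}

Finitely convergent circumcenter methods are studied in~\cite{BBILS24,GBH26}. For our complexity bounds we need the following quantitative statement, which uses knowledge of $\rho$ but no interior point.

\begin{lemma}[Exact feasibility]\label{lem:exact}
Assume~\ref{H1}--\ref{H2} with $W(\eta)=\eta/\omega$ and $\omega\le1$. If $z\in Y$ has residual $0<\eta\le\Delta/2$ and $q(\eta)<1/72$, then $T_r(z)\in S$ for $r=r^*(\eta)$.
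\end{lemma}

\begin{proof}
Put $\tau=\tau(\eta)$. Since $\tau>72\eta$, we have $\eta\le r$. Suppose that $y=T_r(z)\notin X$, and let $p',\nu',\eta'$ be its projection onto $X$, unit normal and residual. Put $D=\norm{y-z}$ and $t=\max\{4D,\tau\}$. We have $\scal{\nu'}{p'-p}\le D\norm{\nu'-\nu}-g+\eta-\eta'$, so Lemma~\ref{lem:normal} gives
\[
 \tfrac t4\norm{\nu'-\nu}+g+\eta'\le\rho(t)+\eta .
\]
If $4D\ge\tau$, the right side is at most $32D^2\eta/\tau^2$, whereas $g\ge D^2/(2r)=128D^2\eta/\tau^2$ by~\eqref{eq:drop}. Hence $D<\tau/4$ and $t=\tau$. It follows that $\norm{\nu'-\nu}\le8\eta/\tau$ and $\eta'\le2\eta\le\Delta$. For $s=P_S(y)$, inequality~\eqref{eq:VI} and~\ref{H2} now give
\[
 \eta'\le\scal{\nu'}{y-s}\le\Bigl(\frac{8\eta}\tau+\frac Dr\Bigr)\norm{y-s}\le\frac{72\eta}{\tau}\cdot\frac{\eta'}{\omega}=72\,q(\eta)\,\eta'<\eta',
\]
a contradiction.
\end{proof}

\section{Matching lower bounds}\label{sec:lower}

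We first construct a nonsmooth pair that is hard at several scales in succession, and then lift it to a pair satisfying~\ref{H1}. Splitting a chain into odd and even links and hiding it by a random rotation follows~\cite{WS16}. The weights are chosen to respect a prescribed error bound.

\begin{lemma}[A chain with many scales]\label{lem:chain}
Let $t_1,\dots,t_J>0$ satisfy $t_{j+1}\le t_j/2$, let $k_1,\dots,k_J$ be positive even integers, and put $N=\sum_jk_j$. For large $n$ there is a random pair of compact convex sets $U,V\subset\re^n$ with the following properties, where $d(x)\coloneqq\dist(x,U)+\dist(x,V)$.
\begin{enumerate}[\upshape(i)]
\item $U\cap V\ne\emptyset$, $0\in V$, and $\dist(0,U)\le t_1$.
\item For all $x\in\re^n$ and $0\le m\le J$, with an empty maximum read as zero,
\[
 \dist(x,U\cap V)\le\Bigl(1+20\max_{j\le m}k_j\Bigr)d(x)+8\sum_{j>m}k_jt_j .
\]
\item The output $x$ of any algorithm that makes at most $N-2$ projections onto $U$ or $V$ satisfies $d(x)\ge t_J/6$ with probability at least $3/4$.
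\end{enumerate}
\end{lemma}

\begin{proof}
Split $\{1,\dots,N\}$ into consecutive blocks $I_j$ of lengths $k_j$. Let $a_i=t_j$ for the first index of $I_j$, and $a_i=t_j\sqrt{k_j}$ for its other indices. Put $\hat a_1=a_1$ and $\hat a_i=\min\{a_{i-1},a_i\}$ for $i\ge2$. Then
\begin{equation}\label{eq:weights}
 \sum_{i\in I_j}a_i^2\le k_j^2t_j^2,\qquad\sum_{i\in I_j}\hat a_i^{-2}\le3t_j^{-2}.
\end{equation}
Let $e_1,\dots,e_N$ be a uniformly random orthonormal system. Put $\theta_0\equiv1$, $\theta_i(x)=\scal{e_i}{x}/a_i$, $\zeta=1/(4N)$, and $s=\sum_ia_ie_i$. Let $B$ be the closed ball of radius $2\norm s$ about $0$, which is not random. Define
\begin{gather*}
 A_i=\{x:\ \theta_{i-1}(x)-\theta_i(x)\le\zeta,\ |\theta_{i-1}(x)|\le1,\ |\theta_i(x)|\le1\},\\
 U=B\cap\bigcap_{i\text{ odd}}A_i,\qquad V=B\cap\bigcap_{i\text{ even}}A_i .
\end{gather*}
Since $s\in U\cap V$, $0\in V$ and $a_1e_1\in U$, property~(i) holds.

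For a point $x$, let
\[
 v_i=\bigl(\theta_{i-1}(x)-\theta_i(x)-\zeta\bigr)_+,\qquad \bar v_i=v_1+\dots+v_i,\qquad \sigma_j=\Bigl(\sum_{i\in I_j}\hat a_i^2v_i^2\Bigr)^{1/2}.
\]
Links of the same parity involve disjoint coordinates. Comparing $x$ with $P_U(x)$ and $P_V(x)$ therefore gives $\sum_j\sigma_j^2\le2d(x)^2$. By~\eqref{eq:weights} and the Cauchy--Schwarz inequality in each block,
\begin{equation}\label{eq:hardy}
 \bar v_i\le\frac{\sqrt3}{t_j}\sum_{l\le j}2^{l-j}\sigma_l\qquad(i\in I_j).
\end{equation}

(ii) First let $x\in V$, so that $|\theta_i(x)|\le1$ for all $i$. Obtain $x'$ from $x$ by changing each $\theta_i$ to $\min\{1,\theta_i+\bar v_i\}$. Then $x'$ lies in every $A_i$. By~\eqref{eq:weights} and~\eqref{eq:hardy}, the component of $x'-x$ in block $j$ has norm at most
\[
 \min\Bigl\{2k_jt_j,\ \sqrt3\,k_j\sum_{l\le j}2^{l-j}\sigma_l\Bigr\}.
\]
Young's convolution inequality gives
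\[
 \norm{x'-x}\le E\coloneqq5\,d(x)\max_{j\le m}k_j+2\sum_{j>m}k_jt_j .
\]
The point $(\norm s x'+Es)/(\norm s+E)$ lies in $B$, hence in $U\cap V$, and it is within $4E$ of $x$. For general $x$, apply this to $P_V(x)$ and use $d(P_V(x))\le d(x)$.

(iii) Append the query $P_U(x)$ to the algorithm. Consider a simulated run in which query number $m$ is answered after deleting all $A_i$ with $i>m$ from the queried set. Let $m'\in\{m-1,m\}$ have the parity of that set. By induction, query $m$ depends only on the random seed and $e_1,\dots,e_{m-1}$. Its answer $w_m\in B$ depends only on the seed and $e_1,\dots,e_{m'}$. The deleted sets involve only coordinates $\theta_l$ with $l>m'$.

Given the seed and $e_1,\dots,e_{l-1}$, the vector $e_l$ is uniform on the unit sphere of a subspace of dimension greater than $n-N$. Hence
\[
 \mathbb E\bigl[\theta_l(w_m)^2\,\mathbf 1_{\{l>m'\}}\bigr]\le\frac{4\norm s^2}{a_l^2(n-N)} .
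\]
For large $n$, Markov's inequality and a union bound show that, with probability at least $3/4$, we have $|\theta_l(w_m)|\le\zeta/2$ for all queries $m$ and all $l>m'$. On this event each $w_m$ lies in the deleted sets, so it is the true projection. The true and simulated runs then coincide.

The last query has number at most $N-1$, so $w=P_U(x)$ satisfies $\theta_N(w)\le1/4$. At this point $\bar v_N\ge1-\frac14-N\zeta=\frac12$, while~\eqref{eq:hardy} gives $\bar v_N\le2\sqrt2\,d(w)/t_J$. Thus $d(x)\ge d(w)\ge t_J/6$.
\end{proof}

\begin{lemma}[Lifting]\label{lem:lift}
Let $\varphi(t)=\frac12\int_0^t\rho(u)\,du/u$. Then $\rho/4\le\varphi\le\rho/2$. For a nonempty closed convex set $U$, the function $f=\varphi(\dist(\cdot,U))$ is convex and $\frac12$-Lipschitz. Its epigraph satisfies~\ref{H1}, and a projection onto the epigraph can be computed from one projection onto $U$.
\end{lemma}

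\begin{proof}
The bounds on $\varphi$, convexity and the Lipschitz constant follow from Definition~\ref{def:profiles}(i). Since $\varphi'(t)/t$ is nonincreasing, the function $u\mapsto\varphi(\sqrt u)$ is concave, hence subadditive. The parallelogram law then gives
\[
 \varphi(\norm{w+v})+\varphi(\norm{w-v})\le2\varphi(\norm w)+2\varphi(\norm v).
\]
Taking $w=x-P_U(x)$ yields $f(x+v)+f(x-v)\le2f(x)+\rho(\norm v)$. Hence $f(x+v)\le f(x)+\scal{x^*}{v}+\rho(\norm v)$ for every $x^*\in\partial f(x)$. Since $f$ is finite, every supporting halfspace of its epigraph comes from a subgradient, and~\ref{H1} follows.

To project $(x,h)$, let $u=P_U(x)$. Given $(x',h')$ in the epigraph of $f$, let $x''\in[u,x]$ be at distance $\min\{\dist(x',U),\norm{x-u}\}$ from $u$. Then $\norm{x-x''}\le\norm{x-x'}$ and $h'\ge\varphi(\norm{x''-u})$. So the required projection equals the projection onto the epigraph of $\varphi(\norm{\cdot-u})$, a subset determined by $u$.
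\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $K$ with the following property. Let $0<\delta\le\delta'\le\Delta$. Suppose that $q\ge K$ on $[\delta,\Delta]$ and that $q$ is nonincreasing on $[\delta,\delta']$. Then
\[
 \cN(\eps)\ge\frac1{5K}\Bigl(q(\delta)+\int_\delta^{\delta'}q(\eta)\frac{d\eta}\eta\Bigr)\qquad\text{for }0\le\eps\le\delta/K .
\]
The bound holds even for instances in which both sets satisfy~\ref{H1} and $\inte(S)\ne\emptyset$.
\end{theorem}

\begin{proof}
By continuity there are $\delta=\xi_J<\dots<\xi_1\le\delta'$ with $W(\xi_{j-1})=2W(\xi_j)$ and $W(\delta')<2W(\xi_1)$. Put $t_j=\tau(\xi_j)$, $q_j=q(\xi_j)$ and $k_j=2\lceil q_j/K\rceil\le4q_j/K$. Since $q_{j+1}\ge q_j$, we have $t_{j+1}\le t_j/2$. By~\eqref{eq:scale},
\begin{equation}\label{eq:sum}
 \int_\delta^{\delta'}q(\eta)\frac{d\eta}\eta\le\sum_j2W(\xi_j)\int_{\xi_j}^\infty\frac{d\eta}{\eta\,\tau(\eta)}\le4\sum_jq_j .
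\end{equation}
Take $U,V$ from Lemma~\ref{lem:chain}. With $\gamma=\delta/3000$, define
\begin{gather*}
 f=\varphi(\dist(\cdot,U))-\gamma,\qquad g=\varphi(\dist(\cdot,V)),\\
 X=\{(x,h):h\ge f(x)\},\qquad Y=\{(x,h):h\le-g(x)\},\qquad z^0=(0,0).
\end{gather*}
Both sets satisfy~\ref{H1} by Lemma~\ref{lem:lift}. Their intersection has interior, because $f+g=-\gamma$ on $U\cap V$. Moreover $z^0\in Y$ and $\dist(z^0,X)\le\varphi(t_1)\le\Delta$. The Lipschitz bound gives
\begin{equation}\label{eq:vertical}
 f(x)-h\le2\dist((x,h),X),\qquad g(x)+h\le2\dist((x,h),Y).
\end{equation}

We next verify~\ref{H2}. Let $y=(x,h)\in Y$ have residual $\eta\in(0,\Delta]$, and put $\xi=\max\{\eta,\delta\}$. By~\eqref{eq:vertical}, $f(x)+g(x)\le2\eta$. So both $\varphi(\dist(x,U))$ and $\varphi(\dist(x,V))$ are at most $3\xi$, and $d(x)\le2\tau(12\xi)\le24\tau(\xi)$.

Let $m$ be the number of indices with $\xi_j>\xi$. Then $k_j\le4q(\xi)/K$ for $j\le m$, and $\sum_{j>m}k_jt_j\le8W(\xi)/K$. Also $\xi\le\tau(\xi)\le W(\xi)/K$. Lemma~\ref{lem:chain}(ii) provides $x^\circ\in U\cap V$ with $\norm{x-x^\circ}\le CW(\xi)/K$, where $C$ does not depend on $K$.

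Put $\lambda=2\eta/(\gamma+2\eta)\le6000\,\eta/\xi$ and $x'=x+\lambda(x^\circ-x)$. Convexity gives $f(x')+g(x')\le0$. The interval $[f(x'),-g(x')]$ is thus nonempty, and it is within $2\eta+\norm{x'-x}$ of $h$. Therefore
\[
 \dist(y,S)\le2\eta+2\norm{x'-x}\le\frac CK\cdot\frac\eta\xi\,W(\xi)\le\frac CK\,W(\eta).
\]
Fix $K\ge\max\{C,3000\}$. Then~\ref{H2} holds.

Finally, suppose that $(x,h)$ is within $\eps\le\gamma$ of both sets. By~\eqref{eq:vertical},
\[
 \varphi(\dist(x,U))+\varphi(\dist(x,V))\le5\gamma=\delta/600 .
\]
If $d(x)\ge t_J/6$, the left side would be at least $\frac14\rho(\tau(\delta)/12)\ge\delta/576$. So success requires $d(x)<t_J/6$. By Lemma~\ref{lem:lift}, each projection onto $X$ or $Y$ can be simulated by one onto $U$ or $V$. By Lemma~\ref{lem:chain}(iii) and averaging, every algorithm with at most $N-2$ projections fails on some instance with probability at least $3/4$. Hence $\cN(\eps)\ge N-1\ge N/2\ge\sum_jq_j/K$. The claim follows from~\eqref{eq:sum} and $q(\delta)=q_J$.
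\end{proof}

\begin{corollary}[Projection complexity]\label{cor:main}
Let $0<\eps\le\Delta/K$ and $q\ge K$ on $[\eps,\Delta]$. Then
\[
 c\max_{[\eps,\Delta]}q\le\cN(\eps)\le C\int_\eps^\Delta q(\eta)\frac{d\eta}\eta .
\]
If in addition $q$ is nonincreasing on $[\eps,\Delta]$, then
\[
 \cN(\eps)\asymp\int_\eps^\Delta\frac{W(\eta)}{\rho^{-1}(\eta)}\,\frac{d\eta}\eta .
\]
In particular, $\cN(\eps)\asymp R/\rho^{-1}(\eps)$ if $W\equiv R$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper} with $r_0=r^*(\Delta)$. By~\eqref{eq:scale}, both $\max_{[\eps,K\eps]}q$ and $\int_\eps^{K\eps}q\,d\eta/\eta$ are at most $Kq(K\eps)$. The first lower bound now follows from Theorem~\ref{thm:lower} with $\delta=\delta'\in[K\eps,\Delta]$. The second follows with $\delta=K\eps$ and $\delta'=\Delta$. For $W\equiv R$, the integral is at most $2q(\eps)$ by~\eqref{eq:scale}.
\end{proof}

\section{Examples and applications}\label{sec:ex}

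We first evaluate the bounds for the usual contact estimates and error bounds.

\begin{corollary}[Power laws]\label{cor:table}
Let $\rho$ and $W$ be as in Table~\ref{tab:rates}, with $0<\alpha<1$, $\Lambda\Delta^\alpha\le1$, $\kappa\Delta\le2$ and $\omega\le1$. If $q(\Delta)\ge K$ and $0<\eps\le\Delta/K$, then $\cN(\eps)$ has the order shown. The constants are absolute, except that they depend on $\alpha$ in the middle column. The last two entries of the last row also hold for $\eps=0$.
\end{corollary}

\begin{table}[ht]
\centering
\caption{Order of $\cN(\eps)$ under the hypotheses of Corollary~\ref{cor:table}.}\label{tab:rates}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}
\toprule
$W(\eta)$ & $\rho=t$ & $\rho=\min\{t,\Lambda t^{1+\alpha}\}$ & $\rho=\min\{t,\kappa t^2/2\}$\\
\midrule
$R$ & $R/\eps$ & $R\,(\Lambda/\eps)^{1/(1+\alpha)}$ & $R\sqrt{\kappa/\eps}$\\
$\sqrt{\eta/\mu}$ & $1/\sqrt{\mu\eps}$ & $\sqrt{\eps/\mu}\,(\Lambda/\eps)^{1/(1+\alpha)}$ & $\sqrt{\kappa/\mu}\,\log(\Delta/\eps)$\\
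$\eta/\omega$ & $\omega^{-1}\log(\Delta/\eps)$ & $\omega^{-1}(\Lambda\Delta^\alpha)^{1/(1+\alpha)}$ & $\omega^{-1}\sqrt{\kappa\Delta}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}
On $(0,\Delta]$, the function $\tau$ equals $\eta$, $(\eta/\Lambda)^{1/(1+\alpha)}$ or $\sqrt{2\eta/\kappa}$. In seven cases $q$ is nonincreasing, and Corollary~\ref{cor:main} applies. In the last two, $q$ is a multiple of a positive power of $\eta$. Theorem~\ref{thm:lower} with $\delta=\delta'=\Delta$ then gives $\cN(\eps)\ge c\,q(\Delta)$. Conversely, run \SPM\ with $r_0=r^*(\Delta)$ down to the residual at which $q=1/73$. This takes $O(q(\Delta))$ projections by Theorem~\ref{thm:upper}. One more step yields a point of $S$ by Lemma~\ref{lem:exact}.
\end{proof}

\begin{example}[Norm balls]
Let $X$ be the unit ball of the $\ell_{1+\alpha}$ norm $|\cdot|$ on $\re^n$, with $0<\alpha<1$. Let $Y$ be any closed convex set that meets $X$. If $w=p+v$ is as in~\ref{H1}, then $|p-v|\ge1$. Clarkson's inequality $|p+v|^{1+\alpha}+|p-v|^{1+\alpha}\le2+2|v|^{1+\alpha}$ gives
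\[
 \dist(w,X)\le(|w|-1)_+\le2|v|^{1+\alpha}\le2n^{(1-\alpha)/2}\norm v^{1+\alpha}.
\]
Also~\ref{H2} holds with $W\equiv2+\Delta$. So \SPM\ has residual $O(k^{-1-\alpha})$ after $k$ projections, even when $Y$ only touches $X$. The same argument applies to every compact convex body with $\mathcal C^{1,\alpha}$ boundary, by Example~\ref{ex:contact}. For $\alpha=1/3$ the rate is $k^{-4/3}$, whereas the bounds recalled in Section~\ref{sec:intro} give $k^{-1}$.
\end{example}

\begin{example}[An ellipsoid and an arbitrary set]
Suppose that at each boundary point, $X$ contains a tangent ball of radius $1/\kappa$ and lies in a tangent ball of radius $1/\mu$. Every ellipsoid has this property. Let $Y$ be any closed convex set that meets $X$. For $y\in Y\setminus X$ with residual $\eta$, put $s=P_S(y)$. The segment $[y,s)$ misses $X$, so some unit normal $\nu$ at $s$ has $\scal{\nu}{y-s}\ge0$. The outer ball then gives $\norm{y-s}^2\le\eta^2+2\eta/\mu$. Hence we may take $q\le\sqrt{1+\kappa/\mu}$, and \SPM\ needs
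\[
 O\bigl(\sqrt{\kappa/\mu}\,\log(\Delta/\eps)+|\log(r_0/r^*(\Delta))|\bigr)
\]
projections, uniformly in $Y$.

Within their affine constraint spaces, this covers the semidefinite and fixed-trace problems of~\cite[Examples~4.6 and~4.7]{BC26}, with the Frobenius ball, or any ellipsoid, as $X$. No strict feasibility and no condition on rank or eigenvalue multiplicity is needed. If a strictly feasible point exists, Theorem~\ref{thm:quad} adds finite or Q-quadratic convergence, whatever the rank of the limit.
\end{example}

\section{Discussion}\label{sec:disc}

The two halves of the argument express the same change of variable, $t=\rho^{-1}(\eta)$. Lemma~\ref{lem:lift} turns a nonsmooth problem with residual $t$ into a smooth one with residual about $\rho(t)$. Conversely, a shift of length about $t^2/\rho(t)$ lets accelerated alternating projections reduce a residual $\rho(t)$ at the price they would normally pay for a residual $t$. Estimate~\eqref{eq:turn} makes the error caused by the shift harmless.

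The results have limits. The lower bounds use high dimension, and in a fixed dimension cutting-plane methods can be faster. Hypotheses~\ref{H1} and~\ref{H2} are global. In particular, we do not claim that \SPM\ is Fej\'er monotone, so $W$ must bound the distance to $S$ on the whole sublevel set and not only at $z^0$. The method runs for arbitrary affine hulls, but~\ref{H1} improves on $\rho(t)=t$ only when $Y\subset\aff(X)$. We have not optimized the constants or tested the method numerically.

Two questions remain open. For general $q\ge K$, the bounds of Corollary~\ref{cor:main} may differ by a factor of order $\log(\Delta/\eps)$. For three or more sets, the midpoint in the proof of Lemma~\ref{lem:step} can lie deep inside one set while violating another, and~\eqref{eq:turn} is lost. We do not know whether the exponent $1+\alpha$ is attainable in that case.

\end{document}
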